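\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb R}
\newcommand{\nat}{\mathbb N}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\Ad}{A^\dag}
\newcommand{\xast}{x_\ast}
\newcommand{\pr}{\pi_{\overline{\range(A)}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[Regularizing the metric generalized inverse]{Sharp conditions for regularizing the metric generalized inverse in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

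\begin{abstract}
A bounded linear operator between reflexive, strictly convex Banach spaces has a metric generalized inverse. We ask when Landweber iteration approximates this inverse, and when any stable method does.

For a $q$-convex solution space and suitable step sizes, the iterates stay bounded on the domain of the inverse and blow up outside it. Norm convergence on the domain depends on how asymmetric the data norm is around the residual. If the asymmetry at level $s$ is at most $\kappa(s)$, then $\int_0^1 ds/(s\log^q\kappa(s))=\infty$ is sufficient. For $q=2$ this condition is sharp. Whenever the integral is finite, the iteration fails for a Hilbert solution space and some uniformly convex, uniformly smooth data space with this asymmetry bound. For gradient descent, the same threshold separates Bruck's theorem on even functions from counterexamples of Baillon's type.

We also show that the metric generalized inverse may admit no regularization at all. If $V$ is separable, reflexive and strictly convex, then all operators from $\ell^2(V)$ to $\ell^2$ have regularizable metric generalized inverses if and only if $V$ has the Radon--Riesz property.
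\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $A\colon X\to Y$ be a bounded linear operator between real Banach spaces. We study the equation
\begin{equation}\label{eq:op}
Ax=y
\end{equation}
for arbitrary $y\in Y$. The range $\range(A)$ need not be closed or dense, and $A$ need not be injective.

\begin{assumption}[Banach space geometry]\label{ass:geo}
The spaces $X$ and $Y$ are reflexive and strictly convex.
\end{assumption}

Then each $y\in Y$ has a unique nearest point $\pr y$ in $\overline{\range(A)}$. The \emph{metric generalized inverse} $\Ad$, see~\cite{WW}, has the domain
\[
\domain(\Ad)=\{y\in Y:\ \pr y\in\range(A)\},
\]
and $\xast=\Ad y$ is the solution of $Ax=\pr y$ with least norm. We call $r=\pr y-y$ the \emph{residual}. The data are \emph{non-attainable} if $r\ne0$.

Math\'e and Hofmann~\cite{MH} proposed to approximate $\Ad$ in the ill-posed case by mappings $X_k\colon Y\to X$ with
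\begin{equation}\label{eq:reg}
X_ky\to\Ad y\quad(y\in\domain(\Ad)),\qquad AX_ky\to\pr y\quad(y\in Y).
\end{equation}
They call such a scheme a \emph{regularization}, and they show that it obeys a \emph{dichotomy}: for $y\notin\domain(\Ad)$ the norms $\norm{X_ky}$ tend to infinity. They also prove that Tikhonov's method is a regularization if $X$ and $Y$ have the \emph{Radon--Riesz property}, that is, if weak convergence together with convergence of the norms implies norm convergence. Two questions remain.

The first is whether Landweber iteration is a regularization. The treatment in~\cite{MH} uses a smallness condition which forces the range to be closed, see Remark~\ref{rem:small}. The standard convergence theory in Banach spaces~\cite{SLS,SKHK,JW,Jin} assumes that~\eqref{eq:op} is solvable. In that case the misfit $\norm{Ax-y}$ is an even function of $x-\xast$. For non-attainable data this symmetry is lost, because the unit sphere of $Y$ may be curved differently on opposite sides of a point.

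We determine how much asymmetry the iteration tolerates, measuring it by a function $\kappa$ (Definition~\ref{def:asym}). For $q$-convex $X$ and admissible step sizes, Theorem~\ref{thm:main} gives norm convergence provided that
\begin{equation}\label{eq:crit}
\int_0^1\frac{ds}{s\,\log^q\kappa(s)}=\infty .
\end{equation}
Theorem~\ref{thm:sharp} shows that this is sharp when $q=2$ and $X$ is an infinite-dimensional Hilbert space or $L^p(0,1)$, $1<p\le2$. Thus an asymmetry of order $\exp(\log^{\alpha}(1/s))$ is harmless in these spaces exactly for $\alpha\le1/2$. In particular, uniform convexity and uniform smoothness of both spaces do not make Landweber iteration a regularization.

The closest earlier results concern gradient flows of convex functions $F$ in Hilbert space. Bruck~\cite{Bruck} proved norm convergence for even $F$, and Okochi~\cite{Okochi} weakened evenness to $F(-\lambda x)\le F(x)$ for some $\lambda>0$. Baillon~\cite{Baillon} showed that norm convergence fails in general. We use Bruck's idea of comparing with a reflected point. Our counterexample follows a chain of quarter circles, as Hundal's does~\cite{Hundal}, and its error estimate is a discrete form of the Br\'ezis--Ekeland principle~\cite{BE}. To our knowledge, the threshold~\eqref{eq:crit} is new even for gradient descent in Hilbert space.

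The second question is whether Assumption~\ref{ass:geo} guarantees any regularization by continuous mappings. Theorem~\ref{thm:none} answers this negatively. For $X=\ell^2(V)$ with separable $V$, the Radon--Riesz property is necessary for every method, and not only for Tikhonov's. The link between regularizability and the first Baire class goes back to Vinokurov~\cite{Vin}. Discontinuous metric projections onto subspaces are known from~\cite{Brown}, but discontinuity alone does not prevent regularization.

Section~\ref{sec:landweber} treats Landweber iteration, and Section~\ref{sec:none} treats arbitrary methods. Gradient descent in Hilbert spaces is discussed in Section~\ref{sec:hilbert}. Appendix~\ref{app:spaces} constructs the data spaces of Theorem~\ref{thm:sharp}, and Appendix~\ref{app:proof} proves that theorem. The letters $c$ and $C$ denote positive constants whose values may change.

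\section{Sequential regularization: A threshold for Landweber iteration}\label{sec:landweber}

Fix $q\ge2$ and put $q'=q/(q-1)$. Let $J_X$ and $J_Y$ be the subdifferentials of $\frac1q\norm{\cdot}^q$ on $X$ and $Y$. In this section we add the following to Assumption~\ref{ass:geo}.

\begin{assumption}[$q$-convexity]\label{ass:q}
There is $c_X>0$ such that
\begin{equation}\label{eq:qconv}
\tfrac1q\norm z^q-\tfrac1q\norm x^q-\scalar{\xi}{z-x}\ge c_X\norm{z-x}^q
\end{equation}
for all $x,z\in X$ and $\xi\in J_X(x)$.
\end{assumption}

This holds in Hilbert spaces with $q=2$ and $c_X=\frac12$, and in $L^p$, $1<p<\infty$, with $q=\max\{p,2\}$, see~\cite{Xu}. It implies that $J_X^{-1}$ is single-valued and continuous. We use Landweber iteration in the form of~\cite{SLS}. Starting from $\xi_0=0$, put
\begin{equation}\label{eq:lw}
x_k=J_X^{-1}(\xi_k),\qquad \xi_{k+1}=\xi_k-\mu_kA'\eta_k,\qquad \eta_k\in J_Y(Ax_k-y),
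\end{equation}
where $A'$ is the dual operator. If $Y$ is smooth, then $X_ky:=x_k$ is a homogeneous mapping. For a Hilbert space $X$, $q=2$ and constant step sizes, this is the iteration considered in~\cite{MH}.

For $q=2$, the space $Y$ is called \emph{$2$-smooth} with constant $\beta$ if
\[
\tfrac12\norm{v+u}^2\le\tfrac12\norm v^2+\scalar{J_Yv}{u}+\beta\norm u^2,\qquad u,v\in Y .
\]

\begin{definition}[admissible step sizes]\label{def:steps}
Step sizes $0<\mu_k\le1$ are \emph{admissible} if $t_k:=\sum_{i<k}\mu_i\to\infty$ and one of the following holds:
\begin{enumerate}
\item[(a)] $\sum_k\mu_k^{q'}<\infty$;
\item[(b)] $q=2$, the space $Y$ is $2$-smooth, and $\mu_k\beta\norm A^2\le c_X$ for all $k$.
\end{enumerate}
\end{definition}

The choice $\mu_k=1/(k+1)$ is always admissible. Case (b) permits constant step sizes.

Call $u\in Y$ \emph{tangent} at $r\in Y$ if $\norm{r+tu}\ge\norm r$ for all $t\in\real$, and write
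\[
\gamma_r(u)=\norm{r+u}-\norm r .
\]
Every $u\in\overline{\range(A)}$ is tangent at the residual $\pr y-y$.

\begin{definition}[asymmetry bound]\label{def:asym}
A non-increasing function $\kappa\colon(0,1]\to[2,\infty)$ is an \emph{asymmetry bound} at $r$ if there is $\lambda\in(0,1]$ such that, for all sufficiently small $s>0$ and all $u$ tangent at $r$,
\[
\gamma_r(u)\le s/\kappa(s)\quad\Longrightarrow\quad\gamma_r(-\lambda u)\le s .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:geo} and~\ref{ass:q} hold, let the step sizes be admissible, and let $y\in Y$.
\begin{enumerate}
\item\label{it:res} We have $Ax_k\weak\pr y$. The convergence is in norm if $Y$ has the Radon--Riesz property.
\item\label{it:dich} If $y\in\domain(\Ad)$, then $(x_k)$ is bounded. Otherwise $\norm{x_k}\to\infty$.
\item\label{it:conv} If $y\in\domain(\Ad)$ and some asymmetry bound $\kappa$ at $r=\pr y-y$ satisfies~\eqref{eq:crit}, then $x_k\to\Ad y$ in norm.
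\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Lp}
At $r=0$ we may take $\kappa=2$, which covers attainable data. A constant $\kappa$ also works at every point of a subspace of $L^p$, $1<p<\infty$. Indeed, for real $a,b$,
\[
|a+b|^p-|a|^p-p|a|^{p-2}ab\asymp(|a|+|b|)^{p-2}b^2,
\]
and the right side is even in $b$. For tangent $u$ the linear term integrates to zero, so that $\norm{r+u}^p-\norm r^p\asymp\norm{r-u}^p-\norm r^p$. A related uniform condition on the norm appears in the work of Ganichev and Kalton~\cite{GK} on greedy algorithms.
\end{remark}

\begin{remark}\label{rem:small}
The proof of~\cite[Thm.~2]{MH} uses a bounded homogeneous mapping $X_0$ such that $R_0=\pr-AX_0$ satisfies $\norm{R_0y}\le\varrho\norm y$ with a single $\varrho<1$. For $y\in\overline{\range(A)}$ the series $x=\sum_{n\ge0}X_0R_0^ny$ then converges, and $Ax=y$. So this condition cannot hold for a non-closed range.
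\end{remark}

\subsection{The residuals}

Put
\[
f(x)=\tfrac1q\norm{Ax-y}^q,\qquad
\Delta_k(z)=\tfrac1q\norm z^q-\tfrac1q\norm{x_k}^q-\scalar{\xi_k}{z-x_k},
\]
and let $\eps_k=\Delta_{k+1}(x_k)\ge0$. The function $\Delta_{k+1}-\Delta_k$ is affine, and hence
\begin{equation}\label{eq:id}
\Delta_{k+1}(z)-\Delta_k(z)=\eps_k+\mu_k\scalar{A'\eta_k}{z-x_k}.
\end{equation}
Since $A'\eta_k\in\partial f(x_k)$, we obtain the basic inequality of mirror descent, cf.~\cite{BT},
\begin{equation}\label{eq:evi}
\Delta_{k+1}(z)\le\Delta_k(z)+\mu_k\bigl(f(z)-f(x_k)\bigr)+\eps_k,\qquad z\in X.
\end{equation}

\begin{lemma}\label{lem:res}
Let $\rho_k=\norm{Ax_k-y}$. There are an index $n_0$ and a null sequence $(\tau_n)$, both independent of $y$, such that for $k\ge n\ge n_0$
\begin{equation}\label{eq:tails}
\rho_k\le(1+\tau_n)\rho_n,\qquad \sum_{i\ge n}\eps_i\le\tau_n\norm y^q+f(x_n)-\inf f .
\end{equation}
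Moreover, $f(x_k)\to\inf f$.
\end{lemma}

\begin{proof}
Taking $z=x_{k+1}$ in~\eqref{eq:id} and using~\eqref{eq:qconv} gives
\begin{equation}\label{eq:step}
\eps_k+c_X\norm{x_{k+1}-x_k}^q\le\mu_k\scalar{A'\eta_k}{x_k-x_{k+1}} .
\end{equation}
In case (b), this and $2$-smoothness yield $\eps_k\le\mu_k(f(x_k)-f(x_{k+1}))$. So~\eqref{eq:tails} holds with $n_0=0$ and $\tau_n=0$.

In case (a), Young's inequality in~\eqref{eq:step} gives $\eps_k\le C_1\mu_k^{q'}f(x_k)$. Choose $n_0$ such that $C_1\mu_k^{q'}\le\mu_k$ for $k\ge n_0$. Given $k>n\ge n_0$, let $a$ minimize $f(x_a)$ over $n\le a<k$. For $a\le i<k$ we have
\[
\mu_i\bigl(f(x_a)-f(x_i)\bigr)+C_1\mu_i^{q'}f(x_i)\le C_1\mu_i^{q'}f(x_a).
\]
Summing~\eqref{eq:evi} with $z=x_a$ therefore shows that
\[
c_X\norm{x_k-x_a}^q\le\Delta_k(x_a)\le C_1f(x_a)\sum_{i\ge n}\mu_i^{q'} .
\]
Hence $\rho_k\le(1+\tau_n)\rho_a\le(1+\tau_n)\rho_n$, with $\tau_n\to0$. Induction in~\eqref{eq:lw} gives $\rho_k\le C\norm y$ for $k\le n_0$, and thus for all $k$. After enlarging $\tau_n$, the second estimate in~\eqref{eq:tails} follows from $\eps_k\le C\mu_k^{q'}\norm y^q$.

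In both cases $(\rho_k)$ converges and $\sum\eps_k<\infty$. By~\eqref{eq:evi}, the partial sums of $\sum\mu_k(f(x_k)-f(z))$ are bounded above for each $z$. Since $t_k\to\infty$, we conclude that $\lim f(x_k)\le f(z)$.
\end{proof}

\subsection{Norm convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:res}, $(Ax_k)$ is a minimizing sequence for the distance from $y$ to $\overline{\range(A)}$. Its only weak cluster point is $\pr y$, and $\norm{Ax_k-y}\to\norm{\pr y-y}$. This proves~\eqref{it:res}. If $(x_k)$ has a bounded subsequence, then a weak cluster point solves $Ax=\pr y$, so that $y\in\domain(\Ad)$.

From now on let $y\in\domain(\Ad)$, and put $g=f-f(\xast)\ge0$. Summing~\eqref{eq:evi} gives, for $n\le k$ and $z\in X$,
\begin{equation}\label{eq:sum}
\Delta_k(z)+\sum_{i=n}^{k-1}\mu_ig(x_i)\le\Delta_n(z)+(t_k-t_n)g(z)+\sum_{i=n}^{k-1}\eps_i .
\end{equation}
The choice $z=\xast$ shows that $\sum\mu_ig(x_i)<\infty$ and that $d_k:=\Delta_k(\xast)$ converges to some $d\ge0$. By~\eqref{eq:qconv}, the sequences $(x_k)$ and $(\xi_k)$ are bounded. This proves~\eqref{it:dich}. For~\eqref{it:conv} we must show that $d=0$.

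\emph{Step 1: The asymmetry.} Write $\bar z=\xast-\lambda(z-\xast)$. There are non-decreasing integers $L_j\ge1$ with $\sum L_j^{-q}=\infty$ such that, for large $j$ and every iterate $z$,
\begin{equation}\label{eq:L}
g(z)\le2^{-j-L_j}\quad\Longrightarrow\quad g(\bar z)\le2^{-j}.
\end{equation}
For $r=0$ take $L_j=1$. For $r\ne0$ we have, on bounded sets,
\[
c\,\gamma_r(A(z-\xast))\le g(z)\le C\gamma_r(A(z-\xast)),\qquad c\le1\le C .
\]
Then $L_j=\lceil\log_2(C\kappa(2^{-j}/C)/c)\rceil$ satisfies~\eqref{eq:L}, and~\eqref{eq:crit} gives $\sum L_j^{-q}=\infty$.

\emph{Step 2: Movement during one doubling of $t_k$.} For $j\ge1$ let
\[
I_j=\{k:2^j\le t_k<2^{j+1}\},\qquad D_j=\sum_{k\in I_j\cup I_{j+1}}\bigl(\mu_kg(x_k)+\eps_k\bigr).
\]
Then $\sum D_j<\infty$. Let $k_j$ minimize $g(x_k)$ over $I_j$, and put $z_j=x_{k_j}$. Since $\sum_{k\in I_j}\mu_k\ge2^{j-1}$, we have
\begin{equation}\label{eq:level}
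g(z_j)\le2^{1-j}D_j .
\end{equation}
Applying~\eqref{eq:sum} with $z=z_j$, $n=k_j$ and $k=k_{j+1}$ yields
\begin{equation}\label{eq:move}
c_X\norm{z_{j+1}-z_j}^q\le3\cdot2^jg(z_j)+D_j\le7D_j .
\end{equation}

\emph{Step 3: Long periods with little movement.} Put $a_1=1$ and $a_{i+1}=a_i+L_{a_i}$. By monotonicity, $\sum_iL_{a_i}^{1-q}\ge\sum_jL_j^{-q}=\infty$. Since $\sum D_j<\infty$, there is a subsequence of the pairs $(a,b)=(a_i,a_{i+1})$ along which
\[
L_a^{q-1}\sum_{a\le j<b}D_j\longrightarrow0 .
\]
All limits $a\to\infty$ below are taken along this subsequence. By~\eqref{eq:move} and H\"older's inequality, $\norm{z_b-z_a}\to0$. As $D_j\to0$, we even have
\begin{equation}\label{eq:still}
\norm{z_b-z_{a-m}}\to0\qquad\text{for each fixed }m\in\nat .
\end{equation}
For large $a$, estimate~\eqref{eq:level} gives $g(z_b)\le2^{-b}=2^{-a-L_a}$. Hence $g(\bar z_b)\le2^{-a}$ by~\eqref{eq:L}.

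\emph{Step 4: Reflection.} Fix $m$ and $n$. For large $a$ put $k=k_{a-m}\ge n$, so that $t_k\le2^{a-m+1}$. Then~\eqref{eq:sum} gives
\[
\Delta_k(\bar z_b)-\Delta_n(\bar z_b)\le2^{1-m}+\sum_{i\ge n}\eps_i .
\]
The left side equals $d_k-d_n+\lambda\scalar{\xi_k-\xi_n}{z_b-\xast}$. We have $\xi_n\in\range(A')$ and $Az_b\weak A\xast$, and therefore $\scalar{\xi_n}{z_b-\xast}\to0$. By~\eqref{eq:still} we may replace $z_b$ by $x_k$ in the remaining term. It follows that
\[
\lambda\liminf_{k\to\infty}\scalar{\xi_k}{x_k-\xast}\le d_n-d+2^{1-m}+\sum_{i\ge n}\eps_i .
\]
The right side tends to zero as $m,n\to\infty$. Every weak cluster point of $(x_k)$ solves $Ax=\pr y$, so $\liminf\norm{x_k}\ge\norm{\xast}$. The identity
\[
d_k=\tfrac1q\bigl(\norm{\xast}^q-\norm{x_k}^q\bigr)+\scalar{\xi_k}{x_k-\xast}
\]
now shows that $d=0$. By~\eqref{eq:qconv}, $x_k\to\xast$.
\end{proof}

\subsection{Noisy data}

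The dichotomy persists under noise, with a stopping rule that does not involve the residual.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, let $J_Y$ be single-valued and continuous. Let $x_k^\delta$ be the iterates for data with $\norm{y^\delta-y}\le\delta$. Suppose that $k(\delta)\to\infty$ and $\delta\,t_{k(\delta)}\to0$ as $\delta\to0$. Then $\|x^\delta_{k(\delta)}\|\to\infty$ if $y\notin\domain(\Ad)$, and $x^\delta_{k(\delta)}\to\Ad y$ under the hypotheses of item~\eqref{it:conv}.
\end{corollary}

\begin{proof}
A superscript $\delta$ refers to the data $y^\delta$. For fixed $n\ge n_0$ we have $\xi_n^\delta\to\xi_n$ and $x_n^\delta\to x_n$. By~\eqref{eq:tails},
\[
\limsup_{\delta\to0}\|Ax^\delta_{k(\delta)}-y\|\le(1+\tau_n)\rho_n .
\]
Letting $n\to\infty$ shows that $Ax^\delta_{k(\delta)}\weak\pr y$. The first assertion follows as before.

If $y\in\domain(\Ad)$, then $f^\delta(\xast)-\inf f^\delta\le C\delta$. Hence~\eqref{eq:evi} and~\eqref{eq:tails} give
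\[
\Delta^\delta_{k(\delta)}(\xast)\le\Delta_n^\delta(\xast)+C\delta\,t_{k(\delta)}+\tau_n\|y^\delta\|^q+f^\delta(x_n^\delta)-\inf f^\delta .
\]
As $\delta\to0$, the right side tends to $d_n+\tau_n\norm y^q+g(x_n)$. This tends to zero as $n\to\infty$.
\end{proof}

\subsection{Sharpness}

The next result, proved in Appendix~\ref{app:proof}, gives a scale of data spaces on which~\eqref{eq:crit} is necessary and sufficient.

\begin{theorem}\label{thm:sharp}
Let $q=2$, and let $X$ be an infinite-dimensional Hilbert space or $L^p(0,1)$ with $1<p\le2$. For every non-decreasing $\omega\colon(0,1]\to(0,\frac12]$ there is a uniformly convex, $2$-smooth space $Y_\omega$, isomorphic to $\ell^2$, which has an asymmetry bound $C_r/\omega$ at each point $r$. With
\[
I(\omega)=\int_0^1\frac{ds}{s\log^2\omega(s)},
\]
the following alternative holds.
\begin{enumerate}
\item If $I(\omega)=\infty$, then Landweber iteration with admissible step sizes satisfies~\eqref{eq:reg} for every bounded $A\colon X\to Y_\omega$.
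\item\label{it:fail} If $I(\omega)<\infty$, then for each $\epsilon>0$ there are a compact $A\colon X\to Y_\omega$ and $y\in\domain(\Ad)$ with $\|\Ad y\|=1$ such that
\[
\liminf_{k\to\infty}\|x_k-\Ad y\|\ge1-\epsilon
\]
for all step sizes $0<\mu_k\le1$ with $\sum\mu_k=\infty$. For $X=\ell^2$ the operator can be chosen injective.
\end{enumerate}
\end{theorem}

In item~\eqref{it:fail} the initial error is $1$, so the iteration makes almost no progress in norm.

\begin{remark}\label{rem:sharp}
Suppose that a given $\kappa$ violates~\eqref{eq:crit} with $q=2$. Then $\kappa(s)\to\infty$ as $s\to0$, and $\omega=\min\{\frac12,\kappa^{-1/2}\}$ has $I(\omega)<\infty$. Since $C_r/\omega\le\kappa$ near zero, $\kappa$ is an asymmetry bound at every point of $Y_\omega$. So no such $\kappa$ can be admitted in Theorem~\ref{thm:main}. We do not claim that~\eqref{eq:crit} is necessary in each individual data space, or that it is sharp for $q>2$.
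\end{remark}

\begin{remark}\label{rem:DJ}
The failure already occurs in a familiar space. For $p>2$ let $E$ be the Day--James plane, which carries the Euclidean norm where $v_1v_2\ge0$ and the $\ell^p$-norm where $v_1v_2\le0$. The conclusion of item~\eqref{it:fail} holds for $Y=\ell^2(E)$, see Appendix~\ref{app:proof}.
\end{remark}

\section{Arbitrary regularization: The Radon--Riesz property}\label{sec:none}

In the spaces $Y_\omega$, Tikhonov's method still works when Landweber iteration fails. We now show that under Assumption~\ref{ass:geo} alone every method may fail, even for attainable data in a Hilbert space.

\begin{theorem}\label{thm:none}
Let $V$ be separable, reflexive and strictly convex, and let $X=\ell^2(V)$. The following are equivalent.
\begin{enumerate}
\item\label{it:RR} The space $V$ has the Radon--Riesz property.
\item\label{it:cont} For every bounded $A\colon X\to\ell^2$ there are continuous mappings $X_k\colon\ell^2\to X$ with $X_ky\to\Ad y$ for all $y\in\range(A)$.
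\item\label{it:noisy} For every bounded $A\colon X\to\ell^2$ there are mappings $R_\delta\colon\ell^2\to X$, not necessarily continuous, such that for all $y\in\range(A)$
\[
\sup_{\norm{\tilde y-y}\le\delta}\|R_\delta\tilde y-\Ad y\|\to0\quad\text{as }\delta\to0 .
\]
\end{enumerate}
If~\eqref{it:RR} fails, then~\eqref{it:cont} and~\eqref{it:noisy} fail for one compact operator $A$, already on a compact subset of $\range(A)$.
\end{theorem}

An example for which~\eqref{it:RR} fails is $V=\ell^2$ with the equivalent norm
\[
\norm v^2=\max\Bigl\{v_1^2,\sum_{i\ge2}v_i^2\Bigr\}+\sum_{i\ge1}4^{-i}v_i^2 .
\]
Here $X$ is isomorphic to a Hilbert space.

\begin{proof}
The Radon--Riesz property passes from $V$ to $\ell^2(V)$. In such a space the minimizers of $\norm{Ax-y}^2+\alpha\norm x^2$ depend continuously on $y$ and converge to $\Ad y$ as $\alpha\to0$, see~\cite[Prop.~2, Thm.~4]{MH}. For $y\in\range(A)$ they also converge under noise if $\alpha\to0$ and $\delta^2/\alpha\to0$, see~\cite[Cor.~4.6]{SKHK}. So~\eqref{it:RR} implies~\eqref{it:cont} and~\eqref{it:noisy}.

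Suppose that~\eqref{it:RR} fails. There are $a\in V$ and $u_m\weak0$ with
\[
\norm a=1,\qquad\norm{a+u_m}\to1,\qquad\norm{u_m}\to\epsilon>0 .
\]
Let $a'\in V'$ satisfy $\norm{a'}=a'(a)=1$, and put $U=\ker a'$. Replacing $u_m$ by $u_m-a'(u_m)a$, we may assume that $u_m\in U$. Note that $a$ is the point of least norm in $a+U$.

\emph{Step 1: Minimality is not preserved by weak limits.} Let $\xi_m(s)$ be a subgradient of $\frac12\norm\cdot^2$ at $sa+u_m$. Then
\[
\int_0^1\scalar{\xi_m(s)}a\,ds=\tfrac12\norm{a+u_m}^2-\tfrac12\norm{u_m}^2\longrightarrow\tfrac12(1-\epsilon^2)<\int_0^1s\,ds .
\]
The integrands are uniformly bounded. By Fatou's lemma there are $s$ and a subsequence such that $\beta_m:=\scalar{\xi_m(s)}a\to\beta<s$. In $W=V\oplus_2V$ put
\[
b_m=(sa+u_m,\beta_ma),\qquad b_\infty=(sa,\beta a),\qquad e=\tfrac12(\beta-s)(a,-a)\ne0 .
\]
Then $b_m\weak b_\infty$. The subgradient $(\xi_m(s),\beta_ma')$ at $b_m$ annihilates $e$, so $b_m$ is the point of least norm in $b_m+\real e$. In contrast, the point of least norm in $b_\infty+\real e$ is $b_\infty+e$.

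\emph{Step 2: A compact family.} Identify $X$ with $V\oplus_2\ell^2(W)$, and put $N_0=\ell^2(\real e)\subset\ell^2(W)$. The product $\Sigma=(\nat\cup\{\infty\})^\nat$ is compact and metrizable. The mapping
\[
\sigma\mapsto b_\sigma=(2^{-j}b_{\sigma_j})_{j\ge1}\in\ell^2(W)
\]
is weakly continuous on $\Sigma$. Call $\sigma$ \emph{finite} if all $\sigma_j$ are finite. Then $b_\sigma$ has least norm in $b_\sigma+N_0$. Say that $\sigma$ has \emph{order $j$} if $\sigma_j$ is its only infinite entry. Then the point of least norm is $b_\sigma+e_j$, where $e_j\in N_0$ has the single non-zero entry $2^{-j}e$ in position $j$. The finite points form a dense $G_\delta$-set, and every non-empty open subset of $\Sigma$ contains points of all large orders.

\emph{Step 3: Choice of the null-space.} For a compact operator $S\colon U\to N_0$, let $v(S,\sigma)$ be the unique minimizer of
\[
\norm{a+u}^2+\norm{b_\sigma+Su}^2,\qquad u\in U .
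\]
If $\sigma$ is finite, then $v(S,\sigma)=0$. For a non-empty open set $O\subset\Sigma$ put
\[
\mathcal G_O=\{S:\ \norm{v(S,\sigma)}>\epsilon/2\text{ for some }\sigma\in O\}.
\]
We claim that $\mathcal G_O$ is open and dense in the Banach space of compact operators from $U$ to $N_0$.

If $S_n\to S$, then $v(S_n,\sigma)$ is a bounded minimizing sequence for the functional belonging to $S$. Hence $v(S_n,\sigma)\weak v(S,\sigma)$. Weak lower semi-continuity of the norm shows that $\mathcal G_O$ is open.

For density, let $S$ be given and choose $\sigma\in O$ of large order $j$. Take $\varphi_m\in U'$ with $\varphi_m(u_m)=1$ and $\norm{\varphi_m}=1/\norm{u_m}$. Put
\[
S_mu=Su+\varphi_m(u)e_j,\qquad v_m=v(S_m,\sigma).
\]
Since $Su_m\to0$, comparison with $u_m$ gives
\[
\limsup_{m\to\infty}\bigl(\norm{a+v_m}^2+\norm{b_\sigma+S_mv_m}^2\bigr)\le\norm a^2+\norm{b_\sigma+e_j}^2 .
\]
Each term on the left is at least the corresponding term on the right. So $a+v_m$ and $b_\sigma+S_mv_m$ are norm-minimizing sequences in $a+U$ and $b_\sigma+N_0$, respectively. Reflexivity and strict convexity yield $v_m\weak0$ and $S_mv_m\weak e_j$. As $Sv_m\to0$, we obtain $\varphi_m(v_m)\to1$, and hence $\liminf\norm{v_m}\ge\epsilon$. Thus $S_m\in\mathcal G_O$ for large $m$. Moreover, $\norm{S_m-S}\to2^{-j}\norm e/\epsilon$, which is as small as we please. This proves the claim.

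By Baire's theorem, some $S$ belongs to $\mathcal G_O$ for all $O$ in a countable base of $\Sigma$. Fix this $S$, and put $N=\{(u,Su):u\in U\}\subset X$.

\emph{Step 4: The operator.} Since $X/N$ is separable, there is a compact $A\colon X\to\ell^2$ with null-space $N$. The data $y_\sigma=A(a,b_\sigma)$ depend continuously on $\sigma$, and the first component of $\Ad y_\sigma$ is $a+v(S,\sigma)$. By Step 3, the mapping $\sigma\mapsto\Ad y_\sigma$ has no point of continuity. A pointwise limit of continuous mappings on a compact metric space does have such a point. So~\eqref{it:cont} fails on the compact set $\{y_\sigma:\sigma\in\Sigma\}$.

Finally, suppose that mappings $R_\delta$ as in~\eqref{it:noisy} exist for these data. Let $F_n$ be the set of $\sigma$ such that $\|R_\delta\tilde y-\Ad y_\sigma\|\le\epsilon/4$ whenever $\norm{\tilde y-y_\sigma}\le\delta\le1/n$. These sets increase and cover $\Sigma$. By Baire's theorem, the finite points of some $F_n$ are dense in a non-empty open set $O$. Choose $\sigma\in O$ with $\norm{v(S,\sigma)}>\epsilon/2$, and $m\ge n$ with $\sigma\in F_m$. There is a finite $\sigma'\in F_n$ with $\norm{y_\sigma-y_{\sigma'}}\le1/m$. Then $R_{1/m}y_\sigma$ lies within $\epsilon/4$ of both $\Ad y_\sigma$ and $\Ad y_{\sigma'}$. But their distance exceeds $\epsilon/2$, a contradiction.
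\end{proof}

\section{The case of Hilbert spaces}\label{sec:hilbert}

If $Y$ is a Hilbert space, then $\gamma_r$ is even on tangent vectors, which explains why the threshold is invisible in the classical theory. It does appear for gradient descent on general convex functions, where it marks the boundary between the results of Bruck and Baillon.

\begin{corollary}\label{cor:gd}
Let $\kappa\colon(0,1]\to[2,\infty)$ be non-increasing, and let $0<\mu_k\le1$ with $\sum\mu_k=\infty$. Consider the convex functions $F\colon\ell^2\to\real$ with $1$-Lipschitz gradient, unique minimizer $0$ and $F(0)=0$, such that for all small $s>0$
\[
F(x)\le s/\kappa(s)\quad\Longrightarrow\quad F(-x)\le s .
\]
The iteration $x_{k+1}=x_k-\mu_k\nabla F(x_k)$ converges in norm for all such $F$ and all starting points if and only if~\eqref{eq:crit} holds with $q=2$.
\end{corollary}

\begin{proof}
Translate the starting point to the origin, and call the translated function $f$ and its minimizer $\xast$. Inequality~\eqref{eq:evi} and case (b) of the proof of Lemma~\ref{lem:res} remain valid. Hence the iterates are bounded, $f(x_k)\to0$, and $x_k\weak\xast$. Our hypothesis gives~\eqref{eq:L} with $\lambda=1$. Steps 2--4 in the proof of Theorem~\ref{thm:main} use the operator only to obtain $\scalar{\xi_n}{z_b-\xast}\to0$ and $\liminf\norm{x_k}\ge\norm\xast$. Both follow here from weak convergence. This proves sufficiency.

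For necessity, choose $\omega$ as in Remark~\ref{rem:sharp} and let $F$ be the function $G$ from Appendix~\ref{app:proof}. It satisfies the required implication by Lemma~\ref{lem:space}. Its gradient is $1$-Lipschitz because $2\beta\norm A^2\le1$ there.
\end{proof}

\appendix

\section{The data spaces}\label{app:spaces}

In both appendices $q=2$. Let $\omega$ be as in Theorem~\ref{thm:sharp}. Define a $\pi$-periodic weight by $w(\vartheta)=\omega(|\vartheta|)$ for $-1\le\vartheta<0$, and $w(\vartheta)=1$ elsewhere on $[-\pi/2,\pi/2)$. Let $E_\omega$ be the plane with the norm
\[
\norm v=\int_0^\pi|v_1\sin\varphi-v_2\cos\varphi|\,w(\varphi)\,d\varphi,
\]
and put $Y_\omega=\ell^2(E_\omega)$. In either space write
\[
B(r,u)=\tfrac12\norm{r+u}^2-\tfrac12\norm r^2-\scalar{Jr}u,
\]
where $J$ is the duality mapping.

\begin{lemma}\label{lem:space}
For $r,u\in Y_\omega$ with $u\ne0$,
\begin{equation}\label{eq:B}
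c\norm u^2\,\omega\Bigl(\frac{c\norm u}{\norm r+\norm u}\Bigr)\le B(r,u)\le\beta\norm u^2 .
\end{equation}
In particular, $Y_\omega$ is uniformly convex and $2$-smooth. For each $r$ there is $C_r$ such that, for all small $s$,
\begin{equation}\label{eq:Basym}
B(r,u)\le s\,\omega(s)/C_r\quad\Longrightarrow\quad B(r,-u)\le s .
\end{equation}
After enlarging $C_r$, the function $C_r/\omega$ is an asymmetry bound at $r$.

Moreover, there are a unit vector $r_0\in E_\omega$ and a vector $b_0\ne0$ tangent at $r_0$ such that $h(t)=\frac12\norm{r_0+tb_0}^2-\frac12$ satisfies
\begin{equation}\label{eq:h}
ct^2\le h(t)\le Ct^2\quad(t\ge0),\qquad h(-t)\le Ct^2\omega(t)\quad(0<t\le1).
\end{equation}
\end{lemma}

\begin{proof}
Let $|v|$ be the Euclidean length of $v\in E_\omega$ and $\vartheta$ its polar angle. Then $\norm v=|v|M(\vartheta)$ with
\[
M(\vartheta)=\int_\vartheta^{\vartheta+\pi}\sin(\varphi-\vartheta)w(\varphi)\,d\varphi .
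\]
The function $M$ is positive, $M'$ is Lipschitz, and $M''+M=2w$ almost everywhere.

Consider a line $v(t)=a+tb$ that avoids the origin. Let $b_\parallel$ and $b_\perp$ be the radial and angular components of $b$ at $v(t)$. Then $\vartheta'=b_\perp/|v|$ and, for almost all $t$,
\begin{equation}\label{eq:hess}
\norm v''=\frac{2w(\vartheta)b_\perp^2}{|v|},\qquad
\bigl(\tfrac12\norm v^2\bigr)''=(Mb_\parallel+M'b_\perp)^2+2Mw(\vartheta)b_\perp^2 .
\end{equation}
The last expression is at most $C|b|^2$. For a small $c_0>0$ it is at least $c|b|^2$ where $|b_\perp|\le c_0|b|$. At the other times $t\in[0,1]$ it is at least $cw(\vartheta)|b|^2$, and there
\[
|\vartheta'|\ge\nu:=c_0|b|/(|a|+|b|).
\]
The angle is monotone and sweeps an interval of length less than $\pi$. Hence those of the latter times at which $\vartheta$ lies within $\nu/8$ of $\pi\mathbb Z$ have measure at most $\frac14$. So the second derivative is at least $c|b|^2\omega(\nu/8)$ on a subset of $[0,\frac12]$ of measure at least $\frac14$. Taylor's formula gives~\eqref{eq:B} in $E_\omega$. On lines through the origin we simply have $B(a,b)=\frac12\norm b^2$.

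In $Y_\omega$ we have $B(r,u)=\sum_iB(r_i,u_i)$, and the upper bound is immediate. For the lower bound we may assume $r\ne0$. The coordinates with $2\norm r\norm{u_i}\le\norm u\norm{r_i}$ carry at most a quarter of $\norm u^2$. For all others,
\[
\frac{\norm{u_i}}{\norm{r_i}+\norm{u_i}}\ge\frac{\norm u}{2\norm r+\norm u}.
\]
This proves~\eqref{eq:B}. Uniform convexity follows by adding the lower bounds for $u$ and $-u$.

If $B(r,-u)>s$, then $\norm u\ge c\sqrt s$. For small $s$ we get
\[
B(r,u)\ge cs\,\omega(c\sqrt s)\ge cs\,\omega(s),
\]
with constants depending on $r$. This proves~\eqref{eq:Basym}. For $u$ tangent at $r\ne0$ we have $B(r,u)=\frac12(\norm{r+u}+\norm r)\gamma_r(u)$, which gives the asymmetry bound.

Finally, take $r_0$ on the positive first axis, and let $b_0$ be a short tangent vector with positive second coordinate. For $0<t\le1$, the angle of $r_0+tb_0$ lies in $(0,\pi/2)$, where $w=1$. The angle of $r_0-tb_0$ lies in $[-t,0)$, where $w\le\omega(t)$. Integrating~\eqref{eq:hess} twice gives~\eqref{eq:h} for $t\le1$. For $t\ge1$ the quotient $h(t)/t^2$ is continuous and positive, with a positive limit at infinity.
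\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:proof}

The first item follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:space}. For the second, let $I(\omega)<\infty$ and consider first $X=\ell^2$, with orthonormal basis $(u_m)_{m\ge1}$.

We use only that $Y=\ell^2(E)$ for a $2$-smooth, strictly convex plane $E$ satisfying~\eqref{eq:h}. The proof therefore also covers Remark~\ref{rem:DJ}, with $r_0=(1,0)$, $b_0=(0,1)$ and $\omega(s)=s^{p-2}/2$. All constants below are independent of the step sizes and of the parameter $l_0$.

\emph{Step 1: A path on the unit sphere.} The numbers $\Lambda_j=-\log_2\omega(2^{-j})$ are non-decreasing, and $\sum\Lambda_j^{-2}<\infty$. By condensation, $\sum_l2^l\Lambda_{2^{l-1}}^{-2}<\infty$. For $l\ge l_0$, where $l_0$ is large, let $n(l)\ge2$ be the largest power of two with
\[
n(l)\le\min\{\Lambda_{2^{l-1}}/12,\ 2^l\}.
\]
Split the integers in $[2^l,2^{l+1})$ into groups of $n(l)$ consecutive indices. For $i$ in this interval put $n_i=n(l)$ and $\theta_i=\pi/(2n_i)$. Then $(\theta_i)$ is non-increasing, and with $i_0=2^{l_0}$,
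\begin{equation}\label{eq:theta}
\sum_{i\ge i_0}\theta_i^2=\frac{\pi^2}4\sum_{l\ge l_0}\frac{2^l}{n(l)^2}\longrightarrow0\qquad\text{as }l_0\to\infty .
\end{equation}
Number all groups consecutively. If $i$ belongs to the $m$-th group, whose first index is $i'$, put
\[
v_i=\cos\bigl((i-i')\theta_i\bigr)u_m+\sin\bigl((i-i')\theta_i\bigr)u_{m+1},\qquad\phi_i=v_i-v_{i+1}.
\]
Thus the $m$-th group runs along the quarter circle from $u_m$ to $u_{m+1}$. We claim that
\begin{equation}\label{eq:signs}
\begin{aligned}
0&\le\scalar{\phi_j}{v_i}\le(j-i+1)\theta_i^2&&\text{for }j\ge i,\\
-1&\le\scalar{\phi_j}{v_i}\le0&&\text{for }j<i .
\end{aligned}
\end{equation}
The product vanishes unless $j$ lies in the group of $i$ or in an adjacent group. For $j\ge i$ it then equals $\cos(k\theta_j)-\cos((k+1)\theta_j)$ times a factor in $[0,1]$, where $0\le k\le j-i$ and $(k+1)\theta_j\le\pi/2$. This gives the first line. The second holds because $\scalar{v_j}{v_i}\in[0,1]$ is non-decreasing in $j\le i$.

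\emph{Step 2: The operator and the data.} Define
\[
Ae=\bigl(4^{-i}\scalar{\phi_i}e\,b_0\bigr)_{i\ge i_0},\qquad r=(2^{-i}r_0)_{i\ge i_0},\qquad y=-Av_{i_0}-r .
\]
The operator $A$ is compact. It is injective, because the $\phi_i$ of the $m$-th group span the same plane as $u_m$ and $u_{m+1}$. For large $l_0$ we have $2\beta\norm A^2\le1$. Hence all step sizes allowed in the theorem are admissible by Definition~\ref{def:steps}(b).

Put $\xast=-v_{i_0}$. Then
\[
G(e):=f(\xast+e)-f(\xast)=B(r,Ae)=\sum_{j\ge i_0}4^{-j}h\bigl(2^{-j}\scalar{\phi_j}e\bigr)\ge0 .
\]
Thus $y\in\domain(\Ad)$ and $\Ad y=\xast$. From~\eqref{eq:h} we obtain
\begin{equation}\label{eq:low}
G(e)\ge c\,16^{-i}\max\{\scalar{\phi_i}e,0\}^2\qquad(e\in X,\ i\ge i_0).
\end{equation}

Next we bound $G(v_i)$ from above. If $j<i$ and $\scalar{\phi_j}{v_i}\ne0$, then $j\ge i-2n_i$. Also $j\ge2^{l-1}$ when $i\in[2^l,2^{l+1})$, so that $\omega(2^{-j})\le2^{-12n_i}$. By~\eqref{eq:h} and~\eqref{eq:signs},
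\begin{equation}\label{eq:up}
\begin{aligned}
G(v_i)&\le C\theta_i^4\sum_{j\ge i}16^{-j}(j-i+1)^2+C\,2^{-12n_i}\sum_{j\ge i-2n_i}16^{-j}\\
&\le C\,16^{-i}\bigl(\theta_i^4+2^{-4n_i}\bigr)\le C\,16^{-i}\theta_i^4 .
\end{aligned}
\end{equation}
By convexity, the same bound holds on the segment $[v_i,v_{i+1}]$.

\emph{Step 3: The errors follow the path.} Let $e_k=x_k-\xast$, so that $e_0=v_{i_0}$. Put $K_{i_0}=0$, and let $K_{i+1}$ be the least index with
\[
T_i:=t_{K_{i+1}}-t_{K_i}\ge16^i\theta_i^{-2}.
\]
Since $\mu_k\le1$, we also have $T_i\le2\cdot16^i\theta_i^{-2}$. For $K_i\le k\le K_{i+1}$ define
\[
z_k=v_i-\frac{t_k-t_{K_i}}{T_i}\,\phi_i,\qquad H_k=\tfrac12\norm{e_k-z_k}^2-\tfrac12\norm{z_k}^2 .
\]
In Hilbert space, $\Delta_k(\xast+z)=\frac12\norm{e_k-z}^2$. Applying~\eqref{eq:evi} at $\xast+z_{k+1}$ gives, for $K_i\le k<K_{i+1}$,
\[
H_{k+1}-H_k\le\mu_k\Bigl(G(z_{k+1})+\frac{\scalar{\phi_i}{e_k}}{T_i}-G(e_k)\Bigr)+\eps_k .
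\]
By~\eqref{eq:low}, every $e\in X$ satisfies
\[
\frac{\scalar{\phi_i}e}{T_i}-G(e)\le\frac{C\,16^i}{T_i^2}.
\]
We sum over $K_i\le k<K_{i+1}$ and use~\eqref{eq:up}. The result is
\[
H_{K_{i+1}}-H_{K_i}-\sum_{K_i\le k<K_{i+1}}\eps_k\le C\Bigl(T_i16^{-i}\theta_i^4+\frac{16^i}{T_i}\Bigr)\le C\theta_i^2 .
\]
Case (b) of the proof of Lemma~\ref{lem:res} gives $\sum\eps_k\le G(v_{i_0})\le C\theta_{i_0}^2$. Since $z_{K_i}=v_i$ is a unit vector and $H_0=-\frac12$, we conclude that
\[
\norm{e_{K_i}-v_i}^2\le C\sum_{j\ge i_0}\theta_j^2\qquad\text{for all }i\ge i_0 .
\]
By~\eqref{eq:theta}, the right side is at most $\epsilon^2$ if $l_0$ is large. Then $\norm{e_{K_i}}\ge1-\epsilon$ for all $i$. The sequence $d_k=\frac12\norm{e_k}^2$ converges, as shown after~\eqref{eq:sum}. Hence $\lim\norm{x_k-\xast}\ge1-\epsilon$.

\emph{Step 4: The other solution spaces.} For each space $X$ in the theorem, $X'$ contains $\ell^2$ isometrically. For $X=L^p(0,1)$, take the span of a sequence of independent Gaussian variables in the dual space. Thus there is a metric quotient map $Q\colon X\to\ell^2$ whose dual $Q'$ is an isometric embedding.

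Consider the operator $AQ$ with the same data $y$. Its dual iterates have the form $\xi_k=Q'\zeta_k$. From
\[
\scalar{\zeta_k}{Qx_k}=\norm{\zeta_k}^2,\qquad\norm{Qx_k}\le\norm{x_k}=\norm{\zeta_k},
\]
we get $Qx_k=\zeta_k$. So $(Qx_k)$ is the Landweber sequence of $A$. Moreover, $(AQ)^\dag y$ is the preimage of $\xast$ under $Q$ with least norm, and this norm is $1$. Therefore
\[
\liminf_{k\to\infty}\|x_k-(AQ)^\dag y\|\ge\lim_{k\to\infty}\norm{Qx_k-\xast}\ge1-\epsilon ,
\]
which completes the proof.\qed

\end{document}
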